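# From Small Sample Sets To Large: The Horizon of Distribution To Real Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution to real regression learns a mapping $f$ from $N$ labeled sample sets of $n$ points each. Oliva et al. [1] treated the case of many small sets drawn from Sobolev densities, and proposed that whole statistical procedures could be learned in this way. We determine how far such learning can reach. We allow every bounded mapping and every measure over input distributions, and ask when the Bayes predictor for query sets of a larger size $m$ can be learned.

For the Sobolev ellipsoid of [1], with effective smoothness $s>1/2$ and a large enough radius, the critical training size is $m^{(s+1)/(2s+1)}$. Below it no number of sets is enough. Above it, $\log N$ of order $mn^{-s/(s+1)}$ is necessary and sufficient. Both statements are sharp up to logarithmic factors. For densities bounded away from zero, the critical size falls to $\sqrt m$ and the cost to $\log N\asymp (m/n)(n^2/m)^{1/(2s+1)}$, both sharp up to constants.

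## 1 Introduction

Many prediction problems attach a label to a population that is seen only through a sample. Small samples are often plentiful, since they are cheap to collect or simulate. The sample on which a prediction is finally needed may be far larger. One would like to train on the small samples and still use all the information in the large one.

We study this question for distribution to real regression (DRR). Input distributions $P_i$ are drawn independently from a measure $\Phi$, and one observes

$$
\mathcal D=\{(\mathcal X_i,Y_i)\}_{i=1}^N,\qquad \mathcal X_i\sim P_i^{\,n},\qquad Y_i=f(P_i)+\epsilon_i .
$$

A query set $\mathcal X_0\sim P_0^m$, with $P_0\sim\Phi$, has $m\ge n$ points. The best prediction from it is $f_m(\mathcal X_0)=\mathbb E[f(P_0)\mid\mathcal X_0]$. The *regret* of an estimator $\hat f$ is its excess risk, $\mathbb E(\hat f(\mathcal X_0)-f_m(\mathcal X_0))^2$.

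Oliva et al. [1] showed experimentally that DRR can learn procedures such as choosing the number of components of a mixture. Their risk bound requires $f$ to be a combination of Gaussian kernels, and it takes all sets to have comparable sizes. The target of a statistical procedure need not even be continuous, so we assume only that $f$ is bounded.

With no assumption on the inputs, even one extra point is out of reach. Let $P$ be uniform on the graph of a random polynomial of degree at most $n$ over a large finite field. Then $n$ points say nothing about the top coefficient, while $n+1$ points almost always determine it [19].

We show that the Sobolev assumption of [1] alone permits a polynomial gain. For an arbitrarily small fixed regret, the requirements are as follows.

| Input densities | Critical $n$ | $\log N$ above the critical $n$ | Sharp up to |
|---|---|---|---|
| Whole ellipsoid | $m^{\frac{s+1}{2s+1}}$ | $\frac mn\, n^{\frac1{s+1}}$ | logarithms |
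| Bounded away from zero | $\sqrt m$ | $\frac mn\left(\frac{n^2}m\right)^{\frac1{2s+1}}$ | constants |

For example, with two derivatives in one dimension, sets of size $n$ can teach every procedure up to size about $n^{5/3}$. If the densities are bounded below, the horizon is $n^2$. The latter is the horizon for a single coin, although the query set resolves polynomially many coefficients of the density. Allowing densities to vanish changes the exponent.

## 2 Related Work

Risk bounds for DRR go back to the Kernel-Kernel estimator [2] and the Double-Basis estimator [1]. Later work gives set sizes at which kernel ridge regression performs as if the distributions were observed [3, 4]. All of these results assume a smooth mapping.

Transfer between set sizes is also studied in simulation-based inference. Jiang, Wang and Yang [5] show that, in regular parametric models, a Deep Sets estimator keeps the first-order behavior of a moment estimator for $m=o(n^2)$. Wehenkel et al. [6] learn a finite-dimensional sufficient statistic from pairs of points, and then fit the predictor on large sets. Tahmasebi and Weber [7] give minimax rates for size generalization under source conditions on the target. Here the model is infinite-dimensional and the target is arbitrary.

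The closest statistical results concern populations of coins [8, 9]. From $N$ coins tossed $n$ times each, the law of the bias can be estimated with Wasserstein error $\max\{1/n,(n\log N)^{-1/2}\}$ over a wide range of sizes. This corresponds to a horizon of $n\min\{n,\log N\}$, which is the limit of both our results as $s\to\infty$.

Several of our tools are borrowed. We fit a mixing measure by moments as in [8], and localize before approximating as in [10]. Our lower bounds use measures with matching moments [11]. Lemma 4.4 is a classical form of Jordan's quantum gradient algorithm [12], used in the spirit of the polynomial method [13].

## 3 Moment Estimator

Let $\Omega=[0,1]^l$, and let $\{\varphi_\alpha\}_{\alpha\in\mathbb Z^l}$ be the real trigonometric tensor basis. As in [1], fix $\nu_i,\gamma_i>0$ and put

$$
\kappa_\alpha^2=\sum_{i=1}^l(\nu_i|\alpha_i|)^{2\gamma_i},\qquad s=\Big(\sum_{i=1}^l\gamma_i^{-1}\Big)^{-1}.
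$$

Relabel the nonconstant basis functions $\varphi_1,\varphi_2,\dots$ in order of increasing weight, so that $\kappa_j\asymp j^s$. Write $a_j(g)=\langle g,\varphi_j\rangle$ and $|g|_\kappa^2=\sum_j\kappa_j^2a_j(g)^2$. Let $\Pi_kg$ consist of the constant term and the first $k$ other terms of $g$. We identify a distribution $P$ with its density $p$, and define

$$
\mathcal I=\{p:\ |p|_\kappa^2\le A\},\qquad \mathcal I_b=\{p\in\mathcal I:\ p\ge b\},\quad 0<b<1 .
$$

The class in [1] also bounds $\|p\|_2$. For large $A$ it lies between two classes of the form $\mathcal I$, so our results for $\mathcal I$ apply to it.

Let $\mathcal J$ be one of these classes. Let $\zeta$ be a possibly randomized feature of a set of $n$ points, with values in a finite-dimensional inner product space, and let $\bar\zeta(P)$ be its mean under $P^n$. For a probability measure $\Gamma$ on $\mathcal J\times[-1,1]$ and $e\in\{0,1\}$, put

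$$
S_e(\Gamma)=\int y^e\,\bar\zeta(P)\,d\Gamma(P,y),\qquad \hat S_e=\frac1N\sum_{i=1}^NY_i^e\,\zeta(\mathcal X_i).
$$

Choose a finitely supported $\hat\Gamma$ that minimizes $\sum_e\|S_e(\Gamma)-\hat S_e\|$ to within $N^{-1/2}$. It can be taken from a fixed countable family, so the choice is measurable. The estimator is

$$
\hat f(x_1,\dots,x_m)=\frac{\int y\prod_jp(x_j)\,d\hat\Gamma}{\int\prod_jp(x_j)\,d\hat\Gamma},\qquad 0/0=0. \tag{1}
$$

The features are constructed in Sections 4.4 and 4.5. Like those of [1], they come from random Fourier features [14] of projection coefficients. Our frequencies are too large for empirical coefficients to be plugged in, so we use unbiased estimates.

One of these is the Poisson estimator (see [15]). If $J\sim\mathrm{Poisson}(\lambda)$, the $X_j$ are i.i.d. from $P$, and $v$ is real, then $Z=\prod_{j\le J}(1+iv(X_j)/\lambda)$ satisfies

$$
\mathbb EZ=\exp\Big(i\int vp\Big),\qquad \mathbb E|Z|^2=\exp\Big(\frac1\lambda\int v^2p\Big). \tag{2}
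$$

### 3.1 Evaluation Computational Complexity

By Carathéodory's theorem, $\hat\Gamma$ needs at most $2d_\zeta+1$ atoms, where $d_\zeta$ is the real dimension of the feature space. A prediction therefore takes $O(md_\zeta)$ density evaluations, however large $N$ is. The dimension $d_\zeta$ is itself very large. Our results concern information, and we make no claim of practical speed.

## 4 Theory

### 4.1 Assumptions

**A.1** *Sobolev Inputs.* $\Phi$ is any probability measure on $\mathcal J\in\{\mathcal I,\mathcal I_b\}$, and $s>1/2$.

**A.2** *Bounded Mapping.* $f$ is any measurable function with $|f|\le1$.

**A.3** *Noise.* The triples $(P_i,\mathcal X_i,\epsilon_i)$ are i.i.d. Given $(P_i,\mathcal X_i)$, the noise has mean zero and variance at most $\sigma_\epsilon^2$.

By A.1 and Cauchy–Schwarz, $\|g-\Pi_Kg\|_\infty\le CK^{1/2-s}|g|_\kappa$. In particular, all input densities are continuous and bounded by a constant $\bar y\ge1$.

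### 4.2 Sample Complexity

Fix $\varepsilon\in(0,1/4]$. Let $N^*(n,m)$ be the least $N$ for which some estimator has regret at most $\varepsilon$ whenever A.1–A.3 hold. Put $N^*=\infty$ if there is no such $N$.

Constants $c,C>0$ depend only on the class, $\sigma_\epsilon$ and $\varepsilon$. Throughout, $n\le m$, and $m$ exceeds a constant of this kind.

**Theorem 4.1.** *There is $A_0=A_0(l,\nu,\gamma)$ such that the following holds for $\mathcal J=\mathcal I$ and $A\ge A_0$. Put $L=mn^{-s/(s+1)}$.*

1. *If $n\le c\,m^{\frac{s+1}{2s+1}}$, then $N^*=\infty$.*
2. *For every $n$, $\log N^*\ge cL$.*
3. *If $n\ge m^{\frac{s+1}{2s+1}}\log^Cm$, then $\log N^*\le L\log^Cm$.*

**Theorem 4.2.** *Let $\mathcal J=\mathcal I_b$, with any $A>0$. Put $L=(m/n)(n^2/m)^{1/(2s+1)}$.*

1. *If $n\le c\sqrt m$, then $N^*=\infty$.*
2. *If $n\ge C\sqrt m$, then $cL\le\log N^*\le CL$.*

The estimator (1) attains the upper bounds. The lower bounds hold even when $\Phi$ is known and there is no noise.

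The proofs have three parts. First we reduce learning to approximating expectations under $P^m$ by linear functions of $\bar\zeta(P)$. Next we write rejection sampling from $P$ in Fourier form, and replace its phases by polynomials of low degree. Finally we construct measures that $n$ points cannot separate and $m$ points can.

### 4.3 Two Tools

Call a measurable function $T:\Omega^m\to[-1,1]$ a *test*.

**Lemma 4.3.** *Suppose that $\mathbb E_P\|\zeta\|^2\le V$ on $\mathcal J$. Suppose also that for every test $T$ there is a linear functional $\beta_T$ with $\|\beta_T\|^2\le D$ and*

$$
\sup_{P\in\mathcal J}\big|\mathbb E_{P^m}T-\beta_T(\bar\zeta(P))\big|\le\delta .
$$

*Then (1) has regret at most $8\delta+C\sqrt{D(V+1)/N}$.*

*Proof.* Let $\Gamma$ be the law of $(P,f(P))$. Its moments $(S_0,S_1)$ lie in the convex set over which we minimize, and $\mathbb E\|\hat S_e-S_e(\Gamma)\|^2\le CV/N$. Hence

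$$
\mathbb E\sum_e\|S_e(\hat\Gamma)-S_e(\Gamma)\|\le C\sqrt{(V+1)/N}.
$$

Let $q_e=\int y^ep^{\otimes m}d\Gamma$, and define $\hat q_e$ from $\hat\Gamma$ in the same way. The test $T=\operatorname{sign}(q_e-\hat q_e)$ gives

$$
\|q_e-\hat q_e\|_1\le2\delta+\sqrt D\,\|S_e(\hat\Gamma)-S_e(\Gamma)\|.
$$

We have $q_1=f_mq_0$, $\hat q_1=\hat f\hat q_0$ and $|f_m|,|\hat f|\le1$. Therefore $(\hat f-f_m)^2q_0\le2|q_1-\hat q_1|+2|q_0-\hat q_0|$. Integrating finishes the proof. ∎

Next let $\psi\in C_c^\infty(\mathbb R)$ be real with $\|\psi\|_2=1$, and let $\hat\psi=\mathcal F\psi$ be its unitary Fourier transform. Let $U,t\in\mathbb R^M$ have i.i.d. coordinates with densities $\psi^2$ and $|\hat\psi|^2$, respectively. The $t_i$ are symmetric and have finite variance.

For a function $F(t)$ with $\|F\|^2=\mathbb E|F(t)|^2<\infty$, let $\mathsf M[F]$ be the measure on $\mathbb R^M$ with density $|\mathcal F^{-1}(F\hat\psi^{\otimes M})|^2$.

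**Lemma 4.4.** *If $F(t)=e^{i\langle t,\theta\rangle}$, then $\mathsf M[F]$ is the law of $U-\theta$. In general, $\mathsf M[F]$ has mass $\|F\|^2$, and*

$$
\|\mathsf M[F]-\mathsf M[F']\|_1\le\|F-F'\|\,(\|F\|+\|F'\|).
$$

*For bounded real $T$, the map $F\mapsto\int T\,d\mathsf M[F]$ is a Hermitian form of norm at most $\|T\|_\infty$.*

*Proof.* The map $F\mapsto\mathcal F^{-1}(F\hat\psi^{\otimes M})$ is a linear isometry into $L_2(\mathbb R^M)$. It sends $e^{i\langle t,\theta\rangle}$ to $\psi^{\otimes M}(\cdot+\theta)$. The remaining claims follow from Cauchy–Schwarz. ∎

Given $\theta_0\in(0,1)$, we can take $\psi^2=1/2$ on $[\theta_0,1]$, with mass $\theta_0/2$ to the left and $1/2$ to the right. Then

$$
\Pr(U_i-\theta\le0)=\theta/2\qquad\text{for all }\theta\in[\theta_0,1]. \tag{3}
$$

Thus a noisy reading of $\theta$ yields a coin with bias exactly $\theta/2$.

### 4.4 Upper Bound for Densities Bounded Below

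We prove the upper bound of Theorem 4.2. Fix a small $\delta$, depending on $\varepsilon$. Since $L/n=(m/n^2)^{2s/(2s+1)}$, the condition $n\ge C\sqrt m$ lets us assume that $L/n$ is smaller than any given constant.

**Tests are quadratic forms in Fourier features.** Let $M=\lceil8\bar ym\rceil$, and take $\psi$ as in (3) with $\theta_0=b/\bar y$. Let $\xi_1,\dots,\xi_M$ be i.i.d. uniform on $\Omega$. Put

$$
\omega(g)=\bar y^{-1}\sum_{i=1}^Mt_ig(\xi_i),\qquad e_p=e^{i\omega(p)} .
$$

Then $\mathbb E\,\omega(g)^2\le Cm\|g\|_2^2$. We regard $e_p$ as a unit vector in the space $\mathcal H$ of square-integrable functions of $(\xi,t)$.

Accept $\xi_i$ when $U_i-p(\xi_i)/\bar y\le0$. By (3), the accepted points are i.i.d. from $P$. Their number is $\mathrm{Bin}(M,1/(2\bar y))$. It is at least $m$ with a probability that exceeds $1/2$ and does not depend on $p$.

Apply $T$ to the first $m$ accepted points, use the value $0$ if there are too few, and divide by this probability. Lemma 4.4 gives an operator $\mathsf A_T$ on $\mathcal H$ with

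$$
\mathbb E_{P^m}T=\langle e_p,\mathsf A_Te_p\rangle\quad\text{for all }p\in\mathcal I_b,\qquad\|\mathsf A_T\|\le2 . \tag{4}
$$

**Truncation.** Choose $K\asymp m^{1/(2s)}$, with $K+1$ a power of two, so that $\|e_p-e_{\Pi_Kp}\|\le C\sqrt mK^{-s}\le\delta$. For powers of two $k\le K$, define

$$
v_k=\sum_{k\le j<2k}\omega(\varphi_j)\varphi_j,\qquad x_k=\int v_kp .
$$

Thus $\omega(\Pi_Kp)=\omega(1)+\sum_kx_k$. Let $k_0$ be the largest power of two not exceeding $(n^2/m)^{1/(2s+1)}$, and put $w_k=1+|\log_2(k/k_0)|$. Note that $L\asymp mk_0/n\asymp\sqrt m\,k_0^{1/2-s}$.

Since $\sum_kw_k^{-2}\le C$, Markov's inequality gives an event $\mathcal E$ of probability at least $1-\delta^2$ on which $\|v_k\|_2^2\le Cw_k^2mk$ for all $k$. On $\mathcal E$, for a suitable $C_1$,

$$
|x_k|\le\frac{r_k}{2e},\qquad r_k=\lceil C_1w_k\sqrt m\,k^{1/2-s}\rceil\asymp w_kL\,(k/k_0)^{1/2-s}.
$$

The Taylor polynomial $E_k=\sum_{j\le r_k}(ix_k)^j/j!$ is therefore within $2^{-r_k}$ of $e^{ix_k}$. Every $r_k$ is at least $c\sqrt K$, so these errors sum to $o(1)$.

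It follows that $e_p$ is within $3\delta$ of $1_{\mathcal E}e^{i\omega(1)}\prod_kE_k$. Each $E_k$ is a polynomial of degree at most $r_k$ in $k$ of the variables $\omega(\varphi_j)$. So, as $p$ varies, these approximants lie in a subspace $\mathcal V\subset\mathcal H$ of dimension at most $\prod_k\binom{k+r_k}{k}$. Hence

$$
\log\dim\mathcal V\le\sum_{k<k_0}k\log\Big(e+\frac{er_k}k\Big)+\sum_{k\ge k_0}r_k\log\Big(e+\frac{ek}{r_k}\Big)\le Ck_0\log\frac{em}n+CL\le CL .
$$

**Low frequencies.** Work on $\mathcal E$, and let $v=\sum_{k<k_0}v_k$, so that $\|v\|_2^2\le Cmk_0$. Let $z_{\rm lo}$ be the estimator (2) with $\lambda=n/32$, replaced by $0$ if $J>n/8$. Its second moment is at most $e^{CL}$. Since $\Pr(J>4\lambda)\le e^{-\lambda}$, Cauchy–Schwarz bounds its bias by $e^{CL-n/64}=o(1)$.

**High frequencies.** We have $\sum_{k\ge k_0}r_k\le CL$. From $n/4$ further points we can therefore give each $k\ge k_0$ its own $r_k$ disjoint groups of at least $cn/L$ points. The average $\bar v_{k,u}$ of $v_k$ over group $u$ has mean $x_k$, and

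$$
\mathbb E\,\bar v_{k,u}^2\le r_k^2+Cw_k^2mkL/n\le Cr_k^2(k/k_0)^{2s}.
$$

Thus

$$
z_k=\sum_{j\le r_k}\frac{i^j}{j!}\,\bar v_{k,1}\cdots\bar v_{k,j}
$$

is unbiased for $E_k$. Its root mean square is at most $(C(k/k_0)^s)^{r_k}\le e^{Cw_kr_k}$. Moreover, $\sum_{k\ge k_0}w_kr_k\le CL$.

**The feature.** Put $z=1_{\mathcal E}e^{i\omega(1)}z_{\rm lo}\prod_{k\ge k_0}z_k\in\mathcal H$. It uses at most $3n/8$ points. Its factors are independent given $(\xi,t)$, so

$$
\mathbb E_P\|z\|^2\le e^{CL},\qquad\|\mathbb E_Pz-e_p\|\le3\delta .
$$

Compute two independent copies $z',z''$ from disjoint parts of the set. With $\Pi$ the projection onto $\mathcal V$, let $\zeta=(\Pi z')(\Pi z'')^*$, measured in Hilbert–Schmidt norm. Let $\beta_T(\zeta)=\operatorname{tr}(\Pi\mathsf A_T\Pi\,\zeta)$.

Then $\|\beta_T\|^2\le4\dim\mathcal V$ and $\|\Pi\,\mathbb E_Pz-e_p\|\le6\delta$. By (4), $\beta_T(\bar\zeta(P))$ is within $12\delta(2+6\delta)$ of $\mathbb E_{P^m}T$. Lemma 4.3 applies with $V,D\le e^{CL}$, and gives $\log N^*\le CL$. ∎

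### 4.5 Upper Bound for the Whole Ellipsoid

We prove part 3 of Theorem 4.1. No smooth $\psi$ satisfies (3) down to $\theta=0$, so we shall sample at every dyadic level of the density. At low levels, nonnegativity places the relevant functionals near an endpoint of their range, where polynomials have finer resolution.

Put $\ell=\log m$ and $k=\lceil n^{1/(s+1)}\rceil$, so that $L\asymp mk/n$. Let $R\ge\sqrt{mk}/n$, and put $r=R\sqrt{mk}$. Then

$$
R^2\ge k^{-s},\qquad r\ge mk^{-s}. \tag{5}
$$

Choose $K\le m^C$ with $\|p-\Pi_Kp\|_\infty\le m^{-2}$ on $\mathcal I$. Define

$$
\tilde p=\frac{\Pi_Kp+2m^{-2}}{1+2m^{-2}}\in\mathcal I,\qquad\text{so that }\|p-\tilde p\|_\infty\le Cm^{-2}.
$$

Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For a center $q\in\{\tilde p:p\in\mathcal I\}$, put

$$
\mathcal K_q=\{p\in\mathcal I:\ p=\Pi_Kp,\ H(p,q)\le R\}.
$$

A *polynomial* on $\mathcal K_q$ means a polynomial in $a_1(p),\dots,a_K(p)$.

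Since $q\ge m^{-2}/2$ and $|q|_\kappa\le\sqrt A/(1+2m^{-2})$, the set $\mathcal K_q$ contains a coefficient cube of side $m^{-C}$. Apply Markov's inequality for derivatives on this cube, and expand about its center. For a polynomial $F$ of degree at most $d$, with $1\le d\le m$, this gives

$$
\sup_{\mathcal K_q}|F|\le1\quad\Longrightarrow\quad\text{the coefficients of }F\text{ have absolute sum at most }m^{Cd}. \tag{6}
$$

**Lemma 4.5.** *Let $G$ be real and affine on $\mathcal K_q$, and let $\delta\in(0,1)$. In each case below there is a polynomial $F$ with $|F|\le1$ on all of $\mathcal K_q$.*

1. *If $G$ has oscillation at most $w$, then $\deg F\le Cw/\delta$, and $|F-e^{iG}|\le\delta$ on $\mathcal K_q$.*
2. *If $G\ge0$, $\sqrt G$ has oscillation at most $u$, and $B>0$, then $\deg F\le Cu\sqrt B/\delta$, and $|F-e^{iG}|\le\delta$ wherever $G\le B$.*

*Proof.* Let $G$ have minimum $G_{\min}$ and oscillation $w$, and write $G=G_{\min}+w(1-\cos\phi)/2$.

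Consider an even periodic function of $\phi$ that is bounded by $1$ and has Lipschitz constant $\Lambda$. Convolving it with the nonnegative Jackson kernel [18] gives a polynomial in $\cos\phi$ of degree at most $C\Lambda/\delta$. This polynomial is bounded by $1$ and has error at most $\delta$. Applying this to $e^{iG}$ proves part 1.

For part 2 we may assume $G_{\min}\le B$, so that $w\le2u\sqrt B+u^2$. We have $|dG/d\phi|^2=(G-G_{\min})(G_{\min}+w-G)$. Hence $e^{i\min(G,B)}$ has Lipschitz constant at most $\sqrt{w\min(w,B)}\le3u\sqrt B$. ∎

Cut side $i$ of $\Omega$ into $k_i=\lceil k^{s/\gamma_i}\rceil$ equal parts. This gives between $k$ and $2^lk$ cells $Q$. In the Appendix we construct a linear splitting $g=g^{\rm lo}+g^{\rm hi}$ such that $g^{\rm lo}$ is an algebraic polynomial of bounded degree on each cell, and

$$
\sum_Q\sup_Q|g^{\rm hi}|^2\le Ck^{1-2s}|g|_\kappa^2 . \tag{7}
$$

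**Lemma 4.6.** *There is a function $\varsigma\ge1$, depending on $q$, with $\int_Q\varsigma\le C\ell$ for every cell and the following property. For each $p\in\mathcal K_q$ there are numbers $\lambda_Q\ge0$ such that*

$$
\sum_Q\lambda_Q\le CR^2,\qquad\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2\le\varsigma(x)\lambda_Q\quad\text{for }x\in Q .
$$

*Proof.* Let $g=p-q$ and $\phi_x(u)=u^2/(q(x)+|u|)$. Then $\phi_x(g(x))\asymp(\sqrt{p(x)}-\sqrt{q(x)})^2$. The function $\phi_x$ increases with $|u|$ and is at most $|u|$. It satisfies $\phi_x(\lambda u)\le\lambda^2\phi_x(u)$ for $\lambda\ge1$, and hence $\phi_x(u+u')\le4\phi_x(u)+4\phi_x(u')$. Put

$$
\lambda_Q=\int_Q\phi_x(g^{\rm lo}(x))\,dx+\frac1k\sup_Q|g^{\rm hi}|+k^{-s-1}.
$$

By (7), $k^{-1}\sum_Q\sup_Q|g^{\rm hi}|\le Ck^{-s}$. Together with (5), this gives $\sum_Q\lambda_Q\le CR^2$. Also $k^{-s-1}\le\lambda_Q\le C$, so rounding $\lambda_Q$ up to a power of two gives one of $O(\ell)$ values $\lambda$.

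Fix $Q$ and such a $\lambda$. The polynomials $\pi$ of the allowed degree with $\int_Q\phi_x(\pi(x))dx\le\lambda$ form a compact set with nonempty interior, in a space of bounded dimension $j_0$. Choose $\pi_1,\dots,\pi_{j_0}$ in this set with maximal absolute determinant. By Cramer's rule, every member $\pi$ is a combination of them with coefficients in $[-1,1]$. Hence

$$
\phi_x(\pi(x))\le j_0^2\sum_j\phi_x(\pi_j(x))=:\lambda\,\varsigma_\lambda(x),\qquad\int_Q\varsigma_\lambda\le j_0^3 .
$$

Since also $\phi_x(g^{\rm hi}(x))\le k\lambda_Q$, the function $\varsigma=C(k+\sum_\lambda\varsigma_\lambda)$ has the required properties. ∎

A *simulator of degree $d$* is a family of sub-probability measures $\mathsf S(p)$, $p\in\mathcal K_q$, such that $\int T\,d\mathsf S(p)$ is a polynomial of degree at most $d$ for every bounded measurable $T$.

Simulators can be run in sequence, each chosen according to the earlier outputs, and their degrees add. Indeed, an integral against the second simulator is a polynomial whose coefficients are functions of the first output. These functions are bounded because $\mathcal K_q$ contains a cube. Each can then be integrated against the first simulator.

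**Lemma 4.7.** *There is a simulator of degree at most $\ell^{10}r$ with $\|\mathsf S(p)-P^m\|_1\le C/\ell$ for every $p\in\mathcal K_q$.*

*Proof.* **An exact sampler.** Draw $M=\lceil8\bar ym\rceil$ candidates $(\xi_i,u_i)$ uniformly from $\Omega\times[0,\bar y]$. Call candidate $i$ *alive at level $y$* if $u_i\le y$. For $y=\bar y,\bar y/2,\bar y/4,\dots$, do the following.

1. Reject the undecided candidates that are not alive at level $y$. For the remaining undecided candidates, put $\theta_i=p(\xi_i)/y$.
2. Read each $\theta_i$ with noise $U_i$, using a $\psi$ supported in $[-1/8,1/8]$. A candidate whose reading is at most $3/8$ passes to the next level.
3. Accept each other candidate with probability $\theta_i/2$, and otherwise reject it. Do this with a second reading, using (3) with $\theta_0=1/4$.

By induction, $\theta_i\le1$ at every reading. Also $\theta_i\ge1/4$ in step 3.

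For a candidate with $p(\xi_i)>0$, let $y^*$ be the level at which its readings would first send it to step 3. This level is independent of $u_i$. Given $\xi_i$, the acceptance probability is therefore

$$
\mathbb E\Big[\frac{y^*}{\bar y}\cdot\frac{p(\xi_i)}{2y^*}\Big]=\frac{p(\xi_i)}{2\bar y}.
$$

So the accepted points are i.i.d. from $P$. We output the first $m$ of them in index order. They exist with probability $1-O(1/m)$.

**A good event.** We stop at the first level below $m^{-2}$, so there are $O(\ell)$ levels. At level $y$, let $W_Q$ be the sum of $\varsigma(\xi_i)$ over the alive candidates in $Q$. With probability $1-O(1/\ell)$, the following hold at every level:

- At most $\ell^2my$ candidates are alive.
- $\sum_QW_Q\le\ell^3myk$.
- If $y<k/m$, each cell contains at most $\ell$ alive candidates.

The first two follow from Markov's inequality. The third is a tail bound for binomials with bounded mean.

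On this event no candidate is alive at the last level, so stopping loses nothing. The event does not depend on $p$. If it fails, we output nothing.

**Simulating one round of readings.** A round observes $U-\theta$ on a known subset of the alive candidates. By Lemma 4.4, it is enough to approximate $e^{i\langle t,\theta\rangle}$.

If $y\ge k/m$, let $\bar t$ be the orthogonal projection of $t$ onto the value vectors, at these candidates, of the piecewise polynomials used in (7). If $y<k/m$, let $\bar t=t$. In both cases the projection acts cell by cell, with rank at most $C\ell$ in each cell. Writing $Q(i)$ for the cell of $\xi_i$, we get

$$
\Sigma:=\sum_i\bar t_i^{\,2}\,W_{Q(i)},\qquad\mathbb E\,\Sigma\le C\ell^4myk .
$$

Put $G_0(p)=\langle t-\bar t,\theta\rangle$. It vanishes if $y<k/m$. Otherwise it equals $y^{-1}\sum_i(t-\bar t)_i\,p^{\rm hi}(\xi_i)$.

By (7), each functional $g\mapsto g^{\rm hi}(\xi_i)$ has squared norm at most $Ck^{1-2s}$ with respect to the Hilbert seminorm $|\cdot|_\kappa$. The covariance of $t-\bar t$ is at most a constant times the identity. Hence, by (5),

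$$
\mathbb E\sup_{\mathcal K_q}G_0^2\le Cy^{-2}\cdot\ell^2my\cdot k^{1-2s}\le C\ell^2r^2 .
$$

Set $F_t=0$ unless $\Sigma\le\ell^8myk$ and $\sup|G_0|\le\ell^3r$. The excluded values of $t$ have probability $O(\ell^{-4})$.

For the other values of $t$, discard the indices with $|\bar t_i|\le m^{-2}$. When all $\theta_i\le1$, this changes the phase by $O(1/m)$. Group the remaining indices by the sign of $\bar t_i$, and by the power of two $\Lambda$ with

$$
\Lambda/2<|\bar t_i|\,W_{Q(i)}\le\Lambda .
$$

These products lie between $m^{-2}$ and $m^C$, so there are $O(\ell)$ groups.

For a group $I$, put $G_I(p)=\sum_{i\in I}|\bar t_i|\theta_i\ge0$ and $B_I=\sum_{i\in I}|\bar t_i|$. Then $\Lambda B_I\le2\Sigma$, and $G_I\le B_I$ when all $\theta_i\le1$. The triangle inequality and Lemma 4.6 give, for every $p\in\mathcal K_q$,

$$
\Big(\sqrt{G_I(p)}-\sqrt{G_I(q)}\Big)^2\le\frac1y\sum_{i\in I}|\bar t_i|\,\varsigma(\xi_i)\lambda_{Q(i)}\le\frac{C\Lambda R^2}y .
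$$

Apply Lemma 4.5 with $\delta=\ell^{-3}$, using part 1 for $G_0$ and part 2 for each $G_I$. Since $R\sqrt{\Sigma/y}\le\ell^4r$, each resulting polynomial has degree at most $C\ell^7r$. Conjugate those belonging to negative groups, and let $F_t$ be the product.

Then $\deg F_t\le C\ell^8r$, and $|F_t|\le1$ on $\mathcal K_q$. When all $\theta_i\le1$, we also have $\mathbb E_t|F_t(p)-e^{i\langle t,\theta\rangle}|^2\le C\ell^{-4}$. By Lemma 4.4, $\mathsf M[F_\cdot(p)]$ is a simulator of degree $C\ell^8r$. It is within $C\ell^{-2}$ of the exact round whenever all $\theta_i\le1$.

**Composition.** Replace the $O(\ell)$ exact rounds by their simulators, starting from the last. At each replacement the preceding history is exact, so all $\theta_i\le1$. The later rounds are sub-probability kernels and cannot increase the error. The total error is $O(1/\ell)$, and the total degree is $O(\ell^9r)$. ∎

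*Proof of Theorem 4.1, part 3.* Take $R=\ell^{12}\sqrt{mk}/n$ and $d=\lfloor\ell^{10}r\rfloor\asymp\ell^{22}L$. Then $nR^2\ge\ell^2d$. The hypothesis on $n$ gives $d\le n/2$.

We use the following known result [16, 17]. For a finite set $\mathcal N$ of densities, there is an estimator $\hat q\in\mathcal N$, based on $n'$ points, such that for every density $p$ and every $x>0$,

$$
\Pr\Big(H^2(p,\hat q)>C\Big[\min_{q\in\mathcal N}H^2(p,q)+\frac{1+\log|\mathcal N|+x}{n'}\Big]\Big)\le e^{-x}.
$$

Covering the first $k$ coefficients gives a set $\mathcal N\subset\{\tilde p:p\in\mathcal I\}$, with $\log|\mathcal N|\le Ck\ell$, that approximates $\mathcal I$ to within $Ck^{-s}$ in $L_2$. Recall that $H^2(p,q)\le\|p-q\|_2$.

Compute $\hat q$ from half of the sample set. Except with probability $e^{-cnR^2}$, we have $H(p,\hat q)\le R/2$, and hence $\tilde p\in\mathcal K_{\hat q}$.

Use the other half to estimate each monomial $a_{j_1}\cdots a_{j_u}$, with $u\le d$ and indices at most $K$, by $\varphi_{j_1}(X_1)\cdots\varphi_{j_u}(X_u)$. Let $\zeta$ list the products of these unbiased estimates with the indicators $1\{\hat q=q\}$, $q\in\mathcal N$. Then $\|\zeta\|^2\le m^{Cd}$.

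For a test $T$, let $F_{q,T}$ be the polynomial obtained by integrating $T$ against the simulator on $\mathcal K_q$. The coefficients of $\tilde p$ are a fixed multiple of those of $\Pi_Kp$. By (6), there is therefore a functional with $\|\beta_T\|^2\le|\mathcal N|m^{Cd}$ and

$$
\beta_T(\bar\zeta(P))=\mathbb E_P\,F_{\hat q,T}(\tilde p).
$$

Lemma 4.7 controls this when $\tilde p\in\mathcal K_{\hat q}$, and (6) controls it otherwise. Thus

$$
\big|\beta_T(\bar\zeta(P))-\mathbb E_{P^m}T\big|\le\frac C\ell+m\|p-\tilde p\|_1+m^{Cd}e^{-c\ell^2d}=o(1).
$$

Lemma 4.3 now gives $\log N^*\le C\ell d\le C\ell^{23}L$. ∎

### 4.6 Lower Bounds

For a finitely supported signed measure $\mu$ on $\mathcal J$, let $\|\mu\|$ be its total variation norm, and let $\Delta_j(\mu)=\|\int p^{\otimes j}d\mu\|_1$. Call a finite family of densities *decodable* if some rule identifies each member from $m$ points with probability at least $0.99$.

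**Lemma 4.8.**

1. *If $\|\mu\|\le1$ and $\Delta_m(\mu)\ge3/4$, then $N^*\ge1/(3\Delta_n(\mu))$. In particular, $N^*=\infty$ if $\Delta_n(\mu)=0$.*
2. *If $\mathcal J$ contains a decodable family $Z$, then $N^*\ge|Z|/4$.*

*Proof.* For part 1, rescale so that $\|\mu\|=1$. This multiplies $\Delta_n$ by at most $4/3$. Take $\Phi=|\mu|$ and no noise, and compare the two mappings $f=\pm\operatorname{sign}\mu$.

Their Bayes predictors are $\pm f_m$, with $\mathbb Ef_m^2\ge(\mathbb E|f_m|)^2=\Delta_m^2$. The two laws of $\mathcal D$ are at total variation distance at most $N\Delta_n$. Since $(\hat f-f_m)^2+(\hat f+f_m)^2\ge2f_m^2$, one of the two regrets is at least $\Delta_m^2(1-N\Delta_n)$. This exceeds $1/4$ when $N\Delta_n\le1/2$.

For part 2, let $\Phi$ be uniform on $Z$, and let the values of $f$ be independent fair signs. The Bayes risk is at most $0.04$ for every $f$. If $N\le|Z|/4$, then with probability at least $3/4$ the query distribution does not occur in training. Its sign is then independent of all the data. So the average risk of any estimator is at least $3/4$. ∎

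For an integer $k\ge1$, cut side $i$ of $[0,1/2]^l$ into $k_i=\lceil k^{s/\gamma_i}\rceil$ equal parts. This gives $k'\in[k,2^lk]$ boxes. Inside box $j$, place a rescaled copy $\chi_j$ of a fixed nonzero smooth bump with integral zero and $|\chi_j|\le1$. For $z\in[-1,1]^{k'}$, let $g_z=\sum_jz_j\chi_j$.

For an integer $u\ge\gamma_i$ we have $\|\partial_i^ug_z\|_2\le Ck_i^u$. Hölder's inequality on the Fourier coefficients then gives $|g_z|_\kappa\le Ck^s$.

**Lemma 4.9.** *There is $C_0=C_0(l)$ with the following property. Let the densities $p_z$ equal $y+hg_z$ on $[0,1/2]^l$, where $0<h\le y$, and let them agree elsewhere. Suppose that*

$$
\Lambda:=h\sqrt{m/(yk)}\ge C_0 .
$$

*Then there is a decodable family indexed by a set $Z$ with $|Z|\ge2^k$. There is also a signed measure $\mu_Z$ on $Z$, with $\|\mu_Z\|=1$ and $\Delta_m(\mu_Z)\ge0.98$, that annihilates all polynomials in $z$ of degree at most $k\Lambda/C_0$.*

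*Proof.* We have $mH^2(p_z,p_{z'})\ge c\Lambda^2\|z-z'\|_2^2$. Let $Z$ be a maximal subset of the cube with separation $\rho=C_1\sqrt{k'}/\Lambda$.

At most $(2j+3)^{k'}$ points of $Z$ lie within distance $(j+1)\rho$ of a given one. The error probability of maximum likelihood is thus at most

$$
\sum_{j\ge1}(2j+3)^{k'}e^{-cC_1^2k'j^2}\le0.01
$$

for a large $C_1$. Comparing volumes gives $|Z|\ge(\Lambda/(3C_1))^{k'}$.

Take $C_0=18C_1$. The polynomials in question form a space of dimension at most $(2e\Lambda/C_0)^{k'}<|Z|$. So some $\mu_Z$ of norm one annihilates them. The test $\operatorname{sign}\mu_Z(\hat z)$, where $\hat z$ is the decoded index, shows that $\Delta_m\ge0.98$. ∎

*Proof of the lower bounds in Theorem 4.2.* Let $p_z=1+hg_z$ with $h=c_0k^{-s}$, where $c_0$ is small enough that $p_z\in\mathcal I_b$. Then $\Lambda=c_0\sqrt m\,k^{-s-1/2}$.

Suppose that $\Lambda\ge C_0$, and put $d=k\Lambda/C_0$. Expand $(1+hg_z)^{\otimes n}$. The measure $\mu_Z$ annihilates the terms with at most $d$ factors $g_z$, and the remaining terms are orthogonal. Hence

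$$
\Delta_n(\mu_Z)^2\le\sum_{d<j\le n}\binom njh^{2j}. \tag{8}
$$

Taking $k=1$ gives $\Delta_n=0$ for $n\le c\sqrt m$. This proves part 1.

For part 2, take $k=\lceil C_2(n^2/m)^{1/(2s+1)}\rceil$. Then $\Lambda\asymp m/n$ and $d\asymp L$. For a large $C_2$ we also have $d\ge2enh^2$. If $\Lambda\ge C_0$, then (8) is at most $2^{1-d}$, and part 1 of Lemma 4.8 gives $\log N^*\ge cL$.

If $\Lambda<C_0$, then $n\asymp m$ and $L\asymp m^{1/(2s+1)}$. In that case take $k=\lfloor cm^{1/(2s+1)}\rfloor$ instead, and use part 2 of Lemma 4.8. ∎

*Proof of Theorem 4.1, parts 1 and 2.* We place the decodable family near the vertex of a parabola in the cone of nonnegative functions. Fix a smooth periodic density $u_0$ that vanishes on $[0,1/2]^l$. Let $k\ge4$ and $\tau_0=C_0\sqrt{k/m}$, and suppose that $\tau_1$ satisfies

$$
\tau_0\le\tau_1\le1,\qquad\tau_0\tau_1\le k^{-s}. \tag{9}
$$

For $|\tau|\le\tau_1$, define

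$$
p_{\tau,z}=\Big(1-\frac{\tau_0^2+\tau^2}2\Big)u_0+\frac{\tau_0^2+\tau^2+2\tau_0\tau g_z}2 .
$$

This is a density, because $|g_z|\le1$ and $\int g_z=0$. By (9), $|p_{\tau,z}|_\kappa^2$ is at most a constant $A_0(l,\nu,\gamma)$.

At $\tau=\tau_0$, Lemma 4.9 applies with $y=h=\tau_0^2$ and $\Lambda=C_0$. Its measure $\mu_Z$ annihilates the polynomials in $z$ of degree at most $k$.

Put $d=\lfloor k\tau_1/(4e\tau_0)\rfloor$. Let $\mathcal P$ be the span of the monomials $\tau^j$ with $k<j\le2d$. V. A. Markov's coefficient inequality [18] states that a polynomial of degree at most $2d$, bounded by $1$ on $[-1,1]$, has $j$th coefficient at most $(2d)^j/j!$ in absolute value. So for $F\in\mathcal P$,

$$
|F(\tau_0)|\le\sum_{j>k}\frac{(2d\tau_0/\tau_1)^j}{j!}\sup_{|\tau|\le\tau_1}|F|\le2^{-k}\sup_{|\tau|\le\tau_1}|F| .
$$

By the Hahn–Banach and Carathéodory theorems, there is a finitely supported signed measure $\eta$ on $[-\tau_1,\tau_1]$ such that $\|\eta\|\le2^{-k}$ and $\delta_{\tau_0}-\eta$ annihilates $\mathcal P$.

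Let $\mu$ be the image of $0.9(\delta_{\tau_0}-\eta)\otimes\mu_Z$ under $(\tau,z)\mapsto p_{\tau,z}$. Then $\|\mu\|\le1$ and $\Delta_m(\mu)\ge0.9(0.98-2^{-k})\ge3/4$.

Write $p_{\tau,z}=u_0+w$, where $\|w\|_1\le3\tau_1^2$. A product of at most $d$ values of $w$ has degree at most $2d$ in $\tau$. Its coefficient of $\tau^j$ has degree at most $j$ in $z$. Its integral against $\mu_Z$ therefore lies in $\mathcal P$, so $\mu$ annihilates it. Expanding $(u_0+w)^{\otimes n}$ gives

$$
\Delta_n(\mu)\le\sum_{d<j\le n}\binom nj(3\tau_1^2)^j,\qquad d+1\ge\frac{\tau_1\sqrt{mk}}{4eC_0}. \tag{10}
$$

For part 1, take $\tau_1=1$ and $k=\lfloor cm^{1/(2s+1)}\rfloor$. Then (9) holds and $d\asymp m^{(s+1)/(2s+1)}$. For $n\le d$ the sum in (10) is empty, so $N^*=\infty$.

For part 2, we may assume that $n$ exceeds the bound in part 1. Take $k=\lceil n^{1/(s+1)}\rceil$ and $\tau_1=c_1\sqrt{mk}/n$. For a small $c_1$,

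$$
\tau_1\le1,\qquad\tau_0\tau_1\le k^{-s},\qquad d+1\ge6en\tau_1^2,\qquad d\asymp L .
$$

If $\tau_0\le\tau_1$, then (10) is at most $2^{-d}$, and part 1 of Lemma 4.8 gives $\log N^*\ge cL$.

If $\tau_0>\tau_1$, then $n\asymp m$ and $L\asymp m^{1/(s+1)}$. In that case take $k=\lfloor cm^{1/(s+1)}\rfloor$ and $\tau_1=\tau_0$ instead. Then (9) holds, and part 2 of Lemma 4.8 applies to $\{p_{\tau_0,z}:z\in Z\}$. ∎

## 5 Conclusion

Under the Sobolev assumption of [1], small labeled sample sets are enough to learn the Bayes predictor for polynomially larger sets, whatever the bounded mapping. Put $t=\min\{n,\log N\}$. In the range $m\ge n$, the largest attainable query size is $n^{s/(s+1)}\,t$ on the whole ellipsoid, up to logarithms. For densities bounded away from zero it is $n^{1-1/(2s)}\,t^{1+1/(2s)}$, up to constants.

We have not removed the logarithms in Theorem 4.1, and we have not treated $s\le1/2$, where densities may be unbounded. The very large number of sets is unavoidable for arbitrary mappings, even when $n=m$.

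## Appendix

### Details on Bound (7)

For a multi-index $\beta$, write $\mathsf D^\beta=\prod_i(k_i^{-1}\partial_i)^{\beta_i}$. The one-dimensional Sobolev inequality, applied in each coordinate, gives

$$
\sup_Q|g|^2\le\frac C{|Q|}\sum_{\beta\in\{0,1\}^l}\int_Q|\mathsf D^\beta g|^2 .
$$

Suppose that $g$ has only frequencies with $|\alpha_i|\le Ck_i$ for all $i$. Summing over the cells and using Parseval's identity, we get

$$
\sum_Q\sup_Q|g|^2\le Ck\|g\|_2^2 . \tag{11}
$$

Now take any $g$ with $|g|_\kappa<\infty$. The frequencies of $\Pi_kg$ satisfy $\kappa_\alpha\le Ck^s$, and hence $|\alpha_i|\le Ck_i$.

Let $d_0=\lceil\max_i\gamma_i\rceil$. On each cell, let $g^{\rm lo}$ be the Taylor polynomial of $\Pi_kg$ at the center, of total degree less than $d_0$. For $|\beta|=d_0$,

$$
\|\mathsf D^\beta\Pi_kg\|_2^2\le C\sum_\alpha\max_i\Big(\frac{|\alpha_i|}{k_i}\Big)^{2\gamma_i}a_\alpha(g)^2\le Ck^{-2s}|g|_\kappa^2 .
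$$

Taylor's theorem and (11) therefore give the bound (7) for $\Pi_kg-g^{\rm lo}$.

For $j\ge1$, let $g_j=\Pi_{2^jk}g-\Pi_{2^{j-1}k}g$. Cut side $i$ of each cell into $\lceil2^{js/\gamma_i}\rceil$ parts, and apply (11) to this finer grid. This gives

$$
\sum_Q\sup_Q|g_j|^2\le C2^jk\,\|g_j\|_2^2\le C(2^jk)^{1-2s}|g|_\kappa^2 .
$$

Since $s>1/2$, the square roots of these bounds form a convergent geometric series. Minkowski's inequality, applied to $g^{\rm hi}=(\Pi_kg-g^{\rm lo})+\sum_{j\ge1}g_j$, proves (7). ∎
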